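# DOES A WIDER NET GIVE VALID GENERALIZATION FROM FEWER EXAMPLES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose examples in $\Re^n$ are classified by a net with one hidden layer of $k$ linear threshold units, having $N$ nodes and $W$ weights. Baum and Haussler showed that $O(\frac W\epsilon\log\frac N\epsilon)$ random examples suffice to train this net to error $\epsilon$. We ask whether training a wider net can do better. Assume that $n\ge32$, that $k$ exceeds an absolute constant, and that $0<\epsilon\le1/8$. We show that any algorithm whose output has one hidden layer of at most $K$ threshold units, with $K$ fixed before the sample is seen, needs $\Omega(\frac W\epsilon\log\frac N\epsilon)$ examples in the worst case, provided that $K\le2^{k/40}$ or $\ln\frac k\epsilon\le2^{k/40}$. Under the second condition $K$ may be arbitrarily large. Some such proviso is necessary. By contrast, known results give $O(\frac W\epsilon\log N)$ examples when a second hidden layer is allowed. If also $k\le2^n$, our lower bound holds for merely deciding whether $k$ hidden units classify the examples perfectly or $K$ hidden units cannot achieve error $\epsilon$.

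## INTRODUCTION

Baum and Haussler [bh89] proved that a threshold net that fits $O(\frac W\epsilon\log\frac N\epsilon)$ random examples is very likely to have error at most $\epsilon$. For one hidden layer they gave a lower bound of $\Omega(\frac W\epsilon)$, and asked about the logarithmic gap.

Part of the gap is now understood. The VC dimension can be of order $W\log N$ [maa94], and with real inputs this happens already for one hidden layer [sak93], [cmk19]. An algorithm free to output any function therefore needs $\Theta(\frac W\epsilon\log N)$ examples [ehkv89], [han16]. This rate is attained by the majority vote of three independently trained nets [ahlz24]. The vote, however, is computed by a second hidden layer. It is natural to hope for the same saving from a wider first layer. One hidden layer is a universal approximator, and here the rule being learned is itself a small net with one hidden layer.

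We show that this hope fails except in an extreme range of parameters. Let $n\ge32$, let $k$ be large, and let $\epsilon\le1/8$. Suppose the learner may output any net with one hidden layer of $K$ threshold units, where $K$ is any number fixed in advance. Then the bound of [bh89] cannot be improved by more than a constant factor unless *both* $K$ and $\ln(k/\epsilon)$ exceed $2^{k/40}$ (Corollary 6). For example, when $\epsilon=2^{-k}$, every fixed width requires on the order of $Wk/\epsilon$ examples, while two hidden layers require only $O(W\log k/\epsilon)$. The exception is real: once both quantities exceed $2^{Ck\log k}$, for a suitable constant $C$, width does help (Corollary 3).

We also consider how many examples it takes to find out what size net is needed. If in addition $k\le2^n$, then distinguishing "$k$ hidden units are perfect" from "$K$ hidden units cannot achieve error $\epsilon$" takes $\Theta(\frac W\epsilon\log\frac N\epsilon)$ examples in the same range (Corollary 9). Trying to load the sample is thus an optimal test of an architecture, and for small $\epsilon$ testing takes more examples than learning to predict. As part of the proof we show that, for these $n$ and $k$, a small constant times $W\log N$ examples can be indistinguishable from examples labeled by coin flips (Theorem 8).

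A factor $\log(1/\epsilon)$ is known to be necessary for certain classes when the output must belong to the target class [bhmz20]. That argument uses an inconsistent set of examples that becomes consistent when any one is changed. We use this idea, but must make the inconsistency survive an arbitrary increase in width. Depth separations in sample size are proved in [powss24] for norm-bounded ReLU nets, using targets that are hard for shallow nets to approximate. Our targets are represented exactly by small shallow nets.

Testing from random examples was introduced in [ggr98], and testing with a gap between two sizes in [kr00]. The closest bounds we know are $\Theta(n/\epsilon)$ for a single threshold unit [cfhps26] and $\Omega(nk/\log(nk))$ for intersections of $k$ halfspaces [bfh21]. The question of when checking consistency is an optimal test is raised in [bhk25]. Our second moment calculations follow the hidden-direction constructions of [dks17] and [dns23].

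## DEFINITIONS

We write $\ln$ for the natural logarithm and $\log$ for the logarithm base 2. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $k_0$ is a sufficiently large absolute constant.

An *example* is a point of $\Re^n\times\{-1,+1\}$. The *error* of a function on a distribution $D$ of examples is the probability that it misclassifies an example drawn from $D$. Let $F_k$ be the class of functions that equal $+1$ exactly when

$$a_0+\sum_{j=1}^k a_j\,1[v_j\cdot x+b_j\ge0]\ \ge\ 0 .$$

Hidden units with strict inequalities can be obtained by complementation. This architecture has $N=k+1$ computation nodes and $W=k(n+2)+1$ weights. We call $D$ *$k$-realizable* if some function in $F_k$ has error 0 on it.

Fix $n$ and let $K\ge k$. We consider two tasks for a possibly randomized algorithm that receives $m$ independent examples from an unknown $D$.

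* *Learning:* if $D$ is $k$-realizable, output a function in $F_K$ with error at most $\epsilon$.
* *Testing:* accept if $D$ is $k$-realizable, and reject if every function in $F_K$ has error greater than $\epsilon$.

Let $learn(k,K,\epsilon)$ and $test(k,K,\epsilon)$ be the least $m$ for which the respective task can be done with failure probability less than $.01$ for every $D$. We put

$$\Lambda=\begin{cases}\ln(k/\epsilon)&\text{if }K\le2^{k/40},\\ \min\{\ln(k/\epsilon),\,2^{k/40}\}&\text{otherwise.}\end{cases}$$

The *distance* between two probability laws is their total variation distance. If $P$ has density $f$ with respect to $Q$, this is at most $(E_Qf^2-1)^{1/2}$.

Let $\rho$ be the inner product of two independent uniform unit vectors in $\Re^d$, $d\ge3$. Its density is at most $\sqrt d\,(1-\rho^2)^{(d-3)/2}$, and

$$Prob(1-\rho^2\le u)\le u^{(d-1)/2},\qquad Ee^{\lambda d\rho^2}\le(1-2\lambda)^{-1/2}\quad(0\le\lambda<\tfrac12).\tag{1}$$

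The first inequality holds because $1-\rho^2$ has the Beta$(\frac{d-1}2,\frac12)$ law. The second holds because the even moments of $\sqrt d\,\rho$ are at most those of a standard normal variable.

## CONDITIONS SUFFICIENT FOR VALID GENERALIZATION

We begin with two known results.

**Theorem 1** [bh89]: $VCdim(F_k)\le2W\log(eN)$. If $0<\epsilon\le1/2$ and $m\ge\frac{64W}\epsilon\ln\frac{64N}\epsilon$, then for any $D$, with probability at least $1-8e^{-\epsilon m/32}$, every function in $F_k$ that misclassifies at most a fraction $\epsilon/2$ of $m$ random examples has error at most $\epsilon$.

A learner can therefore output any member of $F_k$ consistent with the sample, and a tester can accept exactly when there is one. Hence, for all $K\ge k$,

$$learn(k,K,\epsilon),\ test(k,K,\epsilon)=O\Big(\frac W\epsilon\log\frac N\epsilon\Big).\tag{2}$$

**Theorem 2** ([ahlz24], Section 2): Suppose examples are labeled by a member of a class $F$, and fix a rule that returns a member of $F$ consistent with its sample. Apply the rule to two independent samples of size $m$. The probability, over both samples and a fresh example, that both resulting functions misclassify that example is at most $C\cdot VCdim(F)/m$.

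Part (a) of the following is the result of [ahlz24] applied to nets. Part (b) is a variation that limits the range of any lower bound.

**Corollary 3:** (a) Every $k$-realizable distribution can be learned to error $\epsilon$, with failure probability less than $.01$, from $O(\frac W\epsilon\log N)$ examples by a net with hidden layers of $3k$ and 3 units. (b) For $k\ge2$ and $K\ge2^{Ck\log k}$, we have $learn(k,K,\epsilon)\le n2^{Ck\log k}/\epsilon$.

*Proof:* For (a), train three nets on independent samples and take their majority. It errs only where two of them err, so Theorems 1 and 2 and Markov's inequality apply.

For (b), recall that every threshold function of $k$ Boolean variables has integer weights of magnitude $2^{O(k\log k)}$ [mur71]. So each member of $F_k$ is the sign of an affine combination $g$ of its hidden units with $1\le|g|\le B$ everywhere, for an integer $B=2^{O(k\log k)}$. Train $r=B+2$ nets on independent samples of size $m$ and add their functions $g$. The sign of the sum is in $F_{rk}$, and it is correct unless two of the nets err. Its expected error is at most $Cr^2VCdim(F_k)/m$. Thus $O(r^3VCdim(F_k)/\epsilon)$ examples suffice in all.

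It also matters that $K$ is fixed before the sample is seen. Let $f$ be the net in (a). Let $C_t$ be the set of points of norm at most $t$ at which the affine form of each first-layer unit is either zero or at least $1/t$ in magnitude. These compact sets increase to $\Re^n$, and $f$ is continuous on each. By universal approximation [hsw89], some net with one hidden layer agrees with $f$ on $C_t$. Taking the least integer $t$ for which $C_t$ contains $m$ fresh inputs adds at most $1/(m+1)$ to the expected error. The width obtained in this way depends on the coordinates of the examples, and has no a priori bound.

## CONDITIONS NECESSARY FOR VALID GENERALIZATION

Our lower bounds come from realizable distributions that imitate a distribution no net can fit. An *$(m_0,\alpha)$-hard pair* consists of a distribution $D_0$ and a randomly chosen distribution $D_\omega$ such that:

(i) each $D_\omega$ is classified without error by a member of $F_k$ that equals $-1$ at the origin;

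(ii) every member of $F_K$ has error at least $\alpha$ on $D_0$;

(iii) the law of $m_0$ examples from $D_\omega$, averaged over $\omega$, is within distance $.01$ of the law of $m_0$ examples from $D_0$.

**Lemma 4:** Suppose there is an $(m_0,\alpha)$-hard pair with $m_0\alpha\ge10^4$. Then for $\epsilon\le\alpha/4$, both learning and testing require at least $m_0\alpha/(80\epsilon)$ examples. This holds even if failure probability $1/3$ is allowed.

*Proof:* Modify each distribution so that it is used with probability $4\epsilon/\alpha$, and the example $(0,-1)$ is given otherwise. Each $D_\omega$ remains $k$-realizable, and every member of $F_K$ has error at least $4\epsilon$ on the new $D_0$. In a sample of size at most $m_0\alpha/(40\epsilon)$, the probability that more than $m_0$ examples come from the original distribution is at most $.1$. The two laws of the sample are then within distance $.11$. A tester needs distance at least $1/3$, so it uses more than $m_0\alpha/(40\epsilon)$ examples.

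As in [ggr98], a learner also distinguishes the two cases. Try its output on $v=\lceil100/\epsilon\rceil$ fresh examples, and accept if it belongs to $F_K$ and makes at most $2\epsilon v$ mistakes. By Chebyshev's inequality, we accept $D_\omega$ with probability at least $.66$ and $D_0$ with probability at most $.01$. So the learner uses at least $m_0\alpha/(40\epsilon)-v\ge m_0\alpha/(80\epsilon)$ examples.

In the main construction, some examples force the weighted sum at the output unit to rise greatly from one end of a segment to the other. Other examples force it to change little across pieces of the segment. These demands conflict. A small net can meet them if we omit the pieces cut by one hyperplane, and the omission is hard to detect. To keep a wide net from evading the conflict, we divide the input into three blocks and scale them at random.

**Theorem 5:** Let $n\ge32$ and $K\ge k\ge k_0$. Let $h$ be an integer with $q=3^h\ge k^5$ and $\min(K,h)\le2^{k/40}$. Then there is an $(m_0,\alpha)$-hard pair with $m_0\ge cnkq\ln q$ and $\alpha=1/(35q)$.

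*Proof:* Put $d=\lfloor n/3\rfloor-2\ge8$, $L=\lfloor k/12\rfloor$ and $M=2^{L-1}$. If $K\le2^{k/40}$, put $\beta=0$, and note that then $K\le M$. Otherwise put $\beta=1/M$.

*The points.* Let $\Phi$ be the standard normal distribution function and let $y_i=\Phi^{-1}(i/q)$ for $0<i<q$. Since $q$ is odd, none of these is zero. Given $x\in\Re^d$, put

$$R=|x|+y_{q-1}+1,\qquad y_q=R-1,\qquad y_0=1-R .$$

For $1\le s\le2L$ and $0\le i\le q$, define

$$p_{s,i}=(x/R,\ 4s+y_i/R,\ 1)\in\Re^{d+2}.$$

For fixed $x$ and $s$ these points lie in order on a line segment, which we call segment $s$. Its ends are $s^-=p_{s,0}$ and $s^+=p_{s,q}$.

*The distribution $D_0$.* For each $s\in\{L+1,\dots,2L\}$ we make a weighted list of labeled triples of points. Each triple below is listed for both signs $\sigma$, with label $\sigma$.

First there are $6L$ *ladder triples*, each of weight 1:

* $((\ell+1)^\sigma,\ell^{-\sigma},\ell^{-\sigma})$ and its two cyclic shifts, for $1\le\ell<L$;
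* $(1^\sigma,1^\sigma,1^{-\sigma})$, $(L^{-\sigma},L^\sigma,L^\sigma)$ and $(s^\sigma,L^{-\sigma},L^{-\sigma})$.

Next, trisect $[0,q]$ repeatedly, obtaining $3^j$ intervals at level $j$ for $1\le j\le h$. The intervals at level $h$ have length 1 and are called *short*. The others are called *long*. Each interval $I=[i,i']$ contributes the four triples

$$(p_{s,i},\,p_{s,i},\,1^\sigma),\qquad(p_{s,i'},\,p_{s,i},\,1^\sigma).$$

These have weight 1 if $I$ is short and weight $\beta$ if $I$ is long. Repeated triples are kept as separate entries. The total weight of the list is between $4q$ and $7q$.

To draw from $D_0$, choose $s$ uniformly, and choose an entry of its list with probability proportional to weight. Independently, choose a standard normal $x\in\Re^d$, and choose $\eta_1,\eta_2,\eta_3$ independently and uniformly from $\{Q,Q^2,\dots,Q^{120K}\}$. The number $Q>1$ is specified below. If the chosen triple, evaluated at $x$, is $(u_1,u_2,u_3)$, the input is $(\eta_1u_1,\eta_2u_2,\eta_3u_3)$, padded with zeros. The label is that of the triple.

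*The distribution $D_\omega$.* Let $\omega=(w_{L+1},\dots,w_{2L})$ consist of independent uniform unit vectors in $\Re^d$. For $I=[i,i']$, let $A_I\subset\Re$ be the union of the interval $[\Phi^{-1}(i/q),\Phi^{-1}(i'/q)]$ and its reflection about 0. Its normal measure $\gamma_I$ is at most $2/3$. We draw from $D_\omega$ as from $D_0$, with one change: when the chosen entry comes from an interval $I$, we condition $x$ on $w_s\cdot x\notin A_I$.

*Verification of (i).* Put $w_s=0$ for $s\le L$. On each of the three input blocks, with coordinates $(z,y,t)\in\Re^d\times\Re\times\Re$, use the units

$$1[y>(4s-2)t],\qquad1[y>4st+w_s\cdot z],\qquad1\le s\le2L.$$

There are $12L\le k$ units, and the scales $\eta_b$ do not affect them. The first unit is on exactly for the segments numbered $s$ or higher. The second is off on lower segments and on for higher segments, and it is on at $p_{s,i}$ exactly when $y_i>w_s\cdot x$. Call these last points the upper part of segment $s$, and the rest its lower part. The upper part contains $s^+$ and the lower part contains $s^-$.

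By choosing output weights in order of $s$, we can give each block any prescribed contribution on each part of each segment. We use the following values, with the upper sign on the upper part. On segment $\ell\le L$, every block contributes $\pm3^{\ell-1}$. On segments $s>L$, blocks 1 and 3 contribute $\pm3^L$ and block 2 contributes $\mp3^L$.

On each ladder triple the total is then a nonzero integer of the correct sign. On a triple from $I$, the condition $w_s\cdot x\notin A_I$ puts $p_{s,i}$ and $p_{s,i'}$ in the same part, so the first two contributions cancel and the total is $\sigma$. At the origin the total is 0. An output threshold of $1/2$ gives (i).

*Verification of (ii).* We first show that any net usually acts additively on the three blocks. For fixed $i$, the functions $x_1,\dots,x_d,y_i,R$ of $x$ are linearly independent and analytic on the connected set $\Re^d\setminus\{0\}$. Hence $Prob(v\cdot p_{s,i}=0)=0$ for every $v\ne0$. All the points have norm at most $R_0=8L+3$. By compactness of the unit sphere, there is therefore $\tau\in(0,1]$ such that

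$$Prob(|v\cdot p_{s,i}|\le\tau)\le\frac1{60KL(q+1)}$$

for all unit vectors $v$ and all $s,i$. We take $Q=4R_0/\tau$.

Now fix a net in $F_K$. The affine form of a hidden unit is

$$v_0+\eta_1v_1\cdot u_1+\eta_2v_2\cdot u_2+\eta_3v_3\cdot u_3 .$$

With probability at least $.9$ over $x$, we have $\tau|v_b|\le|v_b\cdot p_{s,i}|\le R_0|v_b|$ for all units, blocks and points. Two given nonzero members of $|v_0|,\eta_1|v_1|,\eta_2|v_2|,\eta_3|v_3|$ have ratio in $(1/Q,Q)$ with probability at most $2/(120K)$. So with probability at least $.9$ this happens for none of the six pairs in any unit.

When both events hold, each affine form is either identically zero or has one fixed term that exceeds the other three combined on every triple. Each hidden unit is then constant or a threshold function of a single block. Thus, with probability at least $.8$ over $x$ and the scales, the net outputs $+1$ on a triple exactly when

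$$G_1(u_1)+G_2(u_2)+G_3(u_3)\ge0,$$

where each $G_b$ is an affine combination of at most $K$ threshold functions.

Fix such a choice of $x$ and scales, and fix $s$. We claim that the misclassified entries have total weight at least $1/4$. This will give error at least $.8/(28q)=1/(35q)$. We may assume that all entries of weight 1 are classified correctly.

Put $\Delta_b(\ell)=G_b(\ell^+)-G_b(\ell^-)$, $\Delta=\Delta_1+\Delta_2+\Delta_3$ and $a=\Delta_3(1)$. The ladder forces exponential growth, in the manner of [mk61]. Subtracting each negative ladder triple from its positive partner gives

$$\Delta_b(\ell+1)>\Delta(\ell)-\Delta_b(\ell)\qquad(b=1,2,3;\ 1\le\ell<L),$$

$$\Delta(1)>2a,\qquad\Delta_1(s)>\Delta_2(L)+\Delta_3(L)>\Delta(L)/2 .$$

Summing the first line over $b$ gives $\Delta(\ell+1)>2\Delta(\ell)$. Therefore

$$G_1(p_{s,q})-G_1(p_{s,0})>Ma.\tag{3}$$

Say that an interval *fails* if one of its four triples is misclassified. If $[i,i']$ does not fail, then $G_1(p_{s,j})+G_2(p_{s,i})$ lies in $[-G_3(1^+),-G_3(1^-))$ for both $j=i$ and $j=i'$. Hence

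$$|G_1(p_{s,i'})-G_1(p_{s,i})|<a.\tag{4}$$

No short interval fails, so in particular $a>0$.

Suppose $\beta=0$. A threshold function changes value at most once along a segment, so $G_1$ changes across at most $K\le M$ short intervals. Then (4) contradicts (3).

Suppose $\beta=1/M$. Trisect $[0,q]$, and keep trisecting any interval that fails. After some number $V$ of trisections we have a partition into $2V+1$ intervals, none of which fails. By (3) and (4), $2V+1>M$. So at least $V-1\ge M/4$ long intervals have failed, and each accounts for misclassified weight at least $1/M$. This proves the claim.

*Verification of (iii).* It suffices to bound the distance when $s$, the list entry, $x$ and the scales are all revealed. Let $Z,Z'$ be standard normal with correlation $\rho$, and let $C_I(\rho)$ be the covariance of $1[Z\in A_I]$ and $1[Z'\in A_I]$. Let $\pi_I$ be the probability that the chosen entry comes from $I$. The densities of $D_\omega$ and $D_{\omega'}$ with respect to $D_0$ have inner product $1+\frac1L\sum_s\Gamma(w_s\cdot w'_s)$, where

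$$\Gamma(\rho)=\sum_I\pi_I\,C_I(\rho)/(1-\gamma_I)^2 .$$

So the second moment of the averaged density of $m_0$ examples is

$$E\Big(1+\frac1L\sum_s\Gamma(w_s\cdot w_s')\Big)^{m_0}\le\Big(E\,e^{m_0\Gamma(\rho)/L}\Big)^L,\tag{5}$$

with $\rho$ distributed as in (1).

Since $A_I$ is symmetric, the Hermite expansion shows that $C_I(\rho)$ is a power series in $\rho^2$ with nonnegative coefficients and no constant term. Thus $C_I(\rho)/\rho^2$ is nondecreasing in $|\rho|$. Also $C_I(1)\le\gamma_I$, so the sum of $C_I(\rho)$ over any one level is at most $2\rho^2$. Write $B(\rho)$ for this sum over the short intervals. As $\pi_I\le1/q$ for short intervals and $\pi_I\le\beta/q$ for long ones,

$$\Gamma(\rho)\le\frac9q\big(B(\rho)+2h\beta\rho^2\big).$$

Let $\rho_0=(1-q^{-1/2})^{1/2}$. We claim that $B(\rho_0)\le Cq^{-1/4}$. If a short interval corresponds to a real interval of length at most $q^{-1/2}$, then $Prob(Z'\in A_I\mid Z)\le q^{-1/4}$ at correlation $\rho_0$. Such intervals contribute at most $2q^{-1/4}$ in all. Since $y_{q-1}\le\sqrt{2\ln q}$, there are at most $2+2\sqrt{2q\ln q}$ other short intervals, and each contributes at most $2/q$. This proves the claim, and it follows that $B(\rho)\le Cq^{-1/4}\rho^2$ for $|\rho|\le\rho_0$.

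Take $m_0=\lfloor Ldq\ln q/400\rfloor$, and put $\xi=(q^{-1/4}+h\beta)\ln q$. We have $q\ge k^5$, and either $\beta=0$ or $h^2\beta\le4\cdot2^{k/20-k/12}$. So $L\xi$ tends to zero as $k$ grows, uniformly in the other parameters.

For $|\rho|\le\rho_0$ the exponent $m_0\Gamma(\rho)/L$ is at most $C\xi d\rho^2$. For all $\rho$ it is at most $.09\,d\ln q$. By (1), and since $d\ge8$,

$$E\,e^{m_0\Gamma(\rho)/L}\le1+C\xi+q^{.09d-(d-1)/4}\le1+C\xi+1/q .$$

Thus (5) is at most $\exp(CL\xi+L/q)$, which is less than $1+10^{-4}$ for $k\ge k_0$. This gives (iii) and completes the proof.

**Corollary 6:** For $n\ge32$, $K\ge k\ge k_0$ and $0<\epsilon\le1/8$,

$$learn(k,K,\epsilon)\ge c\,W\Lambda/\epsilon .$$

In particular, if $K\le2^{k/40}$ or $\ln(k/\epsilon)\le2^{k/40}$, then $learn(k,K,\epsilon)=\Theta(\frac W\epsilon\log\frac N\epsilon)$.

*Proof:* First suppose $1/\epsilon\ge420k^5$. Let $h$ be the largest integer such that $140\cdot3^h\le1/\epsilon$ and, in case $K>2^{k/40}$, also $h\le2^{k/40}$. Then $3^h\ge k^5$ and $h\ge c\Lambda$. Theorem 5 gives a hard pair with $\epsilon\le\alpha/4$ and $m_0\alpha\ge cWh$, and Lemma 4 applies.

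If $1/\epsilon<420k^5$, then $\Lambda\le C\ln k$, and known bounds suffice. The class $F_k$ contains the unions of $k$ halfspaces, which have VC dimension $\Omega(nk\log k)$ for $n\ge4$ [cmk19]. For $\epsilon\le1/8$, any learner with failure probability less than $.01$ needs at least $(VCdim(F_k)-1)/(32\epsilon)$ examples [ehkv89].

The matching upper bound is (2).

## CONDITIONS NECESSARY FOR CHOOSING THE SIZE OF THE NET

The first half of the preceding proof applies equally to testing. The second half does not, since VC dimension is not in general a lower bound for testing [ggr98]. To cover large $\epsilon$, we show that a union of random thin slices can pass for pure noise.

Let $\mu$ be the uniform distribution on the unit sphere in $\Re^n$. For a unit vector $w$ and $0<z_1<z_2$, let

$$S_w=\{x:\ z_1\le\sqrt n\,|w\cdot x|\le z_2\}.$$

Its indicator is a linear combination of four threshold units. Put $\delta=\mu(S_w)$, $\psi_w=1_{S_w}-\delta$ and $\kappa(w,w')=\int\psi_w\psi_{w'}\,d\mu$. The kernel $\kappa$ is positive semidefinite, satisfies $|\kappa|\le\delta$, and is an even function of $\rho=w\cdot w'$. For independent uniform $w,w'$ it has mean zero.

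**Lemma 7:** For $n\ge32$ and $0<\delta\le c$, the numbers $z_1,z_2$ can be chosen so that $\mu(S_w)=\delta$ and

$$E\,\kappa^2e^{\lambda|\kappa|}\le C\delta^4/n^4\qquad\text{for }0\le\lambda\le\frac{cn}\delta\ln\frac1\delta .$$

*Proof:* For $x$ drawn from $\mu$, the density of $Z=\sqrt n\,w\cdot x$ is at least $c$ on $[-2,2]$. So any interval $[z_1,z_2]$ that contains 1 and gives $\mu(S_w)=\delta$ has length at most $C\delta$ and lies in $(0,2)$. Slide this interval from $z_2=1$ to $z_1=1$. By continuity, at some position $E(Z^2\mid x\in S_w)=1$. We use that position.

For fixed $x$, the matrix $E_w[\psi_w(x)ww^T]$ is by symmetry a linear combination of the identity and $xx^T$. Its trace is zero, and by our choice its quadratic form vanishes at $x$. It is therefore zero. Hence $E\kappa\rho^2=0$, as well as $E\kappa=0$.

The pair $\sqrt n\,(w\cdot x,w'\cdot x)$ has density

$$\frac{n-2}{2\pi n\sqrt{1-\rho^2}}\Big(1-\frac{z^2-2\rho zz'+z'^2}{n(1-\rho^2)}\Big)_+^{(n-4)/2}.$$

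This gives $|\kappa|\le C\delta^2(1-\rho^2)^{-1/2}$. For $|z|,|z'|\le2$ and $|\rho|\le1/2$, the expression in parentheses is at least $1/2$, and the first four derivatives of the density in $\rho$ are bounded independently of $n$. Use Taylor's theorem for $|\rho|\le1/2$ and the preceding bound elsewhere. We obtain $\kappa=p+r$, where

$$p=a_0+a_2\rho^2,\qquad|r|\le C\delta^2\rho^4(1-\rho^2)^{-1/2}.$$

The density of $\rho$, divided by $1-\rho^2$, is at most $\sqrt n\,e^{-n\rho^2/4}$. So $Er^2\le C\delta^4/n^4$. Since $E\kappa p=0$, also $Ep^2\le Er^2$. As $\rho^2$ has mean $1/n$ and variance at least $1/n^2$, it follows that $|a_2|\le C\delta^2/n$ and $|a_0|\le C\delta^2/n^2$. Thus

$$|\kappa|\le C\delta^2(\rho^4+n^{-2})(1-\rho^2)^{-1/2}.$$

Where $1-\rho^2\ge\delta$, this gives $\lambda|\kappa|\le1+n\rho^2/8$ if $c$ is small. That region contributes at most

$$C\delta^4\int(\rho^4+n^{-2})^2\sqrt n\,e^{-n\rho^2/8}\,d\rho\le C\delta^4/n^4 .$$

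By (1), the remaining region contributes at most $\delta^{2-cn+(n-1)/2}\le\delta^{4+n/4}\le C\delta^4/n^4$.

**Theorem 8:** Let $n\ge32$ and $k_0\le k\le2^n$. For every $K\ge k$ there is an $(m_0,1/2)$-hard pair with $m_0\ge cnk\ln k$, in which $D_0$ draws the input from $\mu$ and the label by an independent fair coin flip.

*Proof:* Let $J=\lfloor k/4\rfloor$ and $\delta=1/J$, and take the sets $S_w$ of Lemma 7. Let $\omega=(w_1,\dots,w_J)$ consist of independent uniform unit vectors, and put

$$f_\omega=\sum_j1_{S_{w_j}},\qquad g_\omega=\prod_j\frac{1-1_{S_{w_j}}}{1-\delta}.$$

Let $D_\omega$ be proportional to $f_\omega\mu$ on positive examples and $g_\omega\mu$ on negative examples, with a common normalizing constant. The net that tests $f_\omega\ge1$ gives (i), and (ii) is clear.

For (iii) we use Poisson samples. Let $\Pi_t$ be the law of the Poisson process of intensity $t\mu$. The process of intensity $tf\mu$ has density

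$$\mathcal L_f(X)=e^{-t\int(f-1)d\mu}\prod_{x\in X}f(x)$$

with respect to $\Pi_t$, and

$$E_{\Pi_t}\mathcal L_f\mathcal L_g=\exp\Big(t\int(f-1)(g-1)\,d\mu\Big).\tag{6}$$

Take $t=c_1nJ\ln J$ for a small absolute constant $c_1$, and put $\lambda=8t$. By Lemma 7 and $k\le2^n$,

$$\theta:=J^2\lambda^2E\,\kappa^2e^{\lambda|\kappa|}\le Cc_1^2(\ln J)^2/n^2\le Cc_1^2 .$$

Below, $o(\cdot)$ refers to the limit $\theta\to0$, uniformly in $n$ and $J$.

Given $\omega$, let the negative inputs $X$ and the positive inputs $Y$ be independent Poisson processes of intensities $tg_\omega\mu$ and $tf_\omega\mu$. We will show that $(X,Y)$ is within distance $o(1)$ of $\Pi_t\times\Pi_t$. This suffices. Under either law there are at least $m_0=\lfloor t/2\rfloor$ points except with probability at most $4/t$, and $m_0$ of them chosen at random form a sample from $D_\omega$ or $D_0$, respectively. We then take $c_1$ small and $k_0$ large.

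*The negative examples.* Draw from $\Pi_{b/(1-\delta)}$, where $b\le4t$, and delete the points in one random $S_w$. The result has density $\zeta(X)=E_w\zeta_w(X)$ with respect to $\Pi_b$, where

$$\zeta_w(X)=\prod_{x\in X}\frac{1-1_{S_w}(x)}{1-\delta}.$$

By (6) and $E\kappa=0$,

$$E_{\Pi_b}(\zeta-1)^2=E\,e^{b\kappa/(1-\delta)^2}-1\le\theta/J^2.\tag{7}$$

The process $X$ is obtained by $J$ such deletions, starting from intensity $t(1-\delta)^{-J}\le4t$. A random deletion cannot increase the distance between two laws. Applying (7) $J$ times, we find that $X$ is within distance $\sqrt\theta$ of $\Pi_t$.

*The directions given the negative examples.* Let $P$ be the joint law of $(\omega,X)$. Its density with respect to $\mu^J\times\Pi_t$ is $e^{-V}\prod_j\zeta_{w_j}(X)$, where $V=t\int(g_\omega-1)d\mu$.

Define a second law $P'$ by drawing $X$ from $\Pi_t$, and then drawing the $w_j$ independently from the law $\nu_X$ with density $\zeta_w(X)/\zeta(X)$ relative to $\mu$. If $\zeta(X)=0$, take $\nu_X=\mu$. Where the density of $P$ is positive, the ratio of the density of $P'$ to it is $e^V\zeta^{-J}$.

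By (7) and the preceding step, $\zeta^J=1+o(1)$ with $P$-probability $1-o(1)$. Since $x\in S_w$ exactly when $w\in S_x$,

$$EV^2=t^2\,E\Big[\Big(1+\frac\kappa{(1-\delta)^2}\Big)^J-1\Big]\le Ct^2J^2E\kappa^2\le C\theta .$$

Here we used $E\kappa=0$ and $J|\kappa|\le1$. The distance between $P$ and $P'$, which equals $E_P(1-e^V\zeta^{-J})_+$, is therefore $o(1)$. So we may work under $P'$, generating $Y$ from $\omega$ as before.

*The positive examples.* Put $\phi=t\kappa$. By (6), for any bounded function $H$,

$$E_{\Pi_t}\big[\zeta^2E_{\nu_X\times\nu_X}H(\kappa)\big]=E\big[H(\kappa)e^{t\kappa/(1-\delta)^2}\big].$$

For $H=\phi$ and for $H=\phi^2e^{|\phi|}$ the right side is at most $\theta/J^2$, using $E\kappa=0$ in the first case. The inner expectation on the left is nonnegative in both cases, since $\kappa$ is positive semidefinite. By Markov's inequality and (7), with probability $1-o(1)$ the law $\nu=\nu_X$ satisfies

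$$E_{\nu\times\nu}\,\phi=o(J^{-2}),\qquad E_{\nu\times\nu}\,\phi^2e^{|\phi|}=o(J^{-2}).\tag{8}$$

Fix such an $X$. From now on all directions are drawn from $\nu$. It remains to show that $Y$ is within distance $o(1)$ of $\Pi_t$.

Let $T$ be the positive semidefinite operator on $L^2(\nu)$ with kernel $\phi$. By (8), $\|T\|=o(1/J)$. Put $a=T1$ and $b(w)=E_{w'}\phi^2e^{|\phi|}$. Then

$$\|a\|^2\le\|T\|\langle1,T1\rangle=o(J^{-3}),\qquad Eb=o(J^{-2}).$$

Hence the set $G=\{w:|a(w)|\le1/J,\ b(w)\le1/J\}$ has $\nu(G^c)=o(1/J)$.

For $\omega'=(w'_1,\dots,w'_J)$, put

$$u(w,\omega')=\sum_j\phi(w,w_j'),\qquad\Psi(\omega')=E_w[1_G(w)e^{u(w,\omega')}].$$

We have $\Psi\le1+E_w[1_Gu]+E_w[1_G(e^u-1-u)]$. The second term equals $\sum_j(T1_G)(w_j')$. Its mean is $J(Ea-\langle1_{G^c},a\rangle)=o(1/J)$, and its variance is at most

$$J\big(\|a\|+\|T\|\,\nu(G^c)^{1/2}\big)^2=o(J^{-2}).$$

The third term is nonnegative. Its mean is $o(1/J)$, because for $w\in G$,

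$$E_{\omega'}(e^u-1-u)\le(1+a+b)^J-1-Ja\le C(J^2a^2+Jb).$$

So there is a set $\mathcal G$ of tuples, of probability $1-o(1)$, on which all coordinates lie in $G$ and $\Psi\le1+o(1/J)$.

Let $\mathcal L=E_\omega[1_{\mathcal G}(\omega)\mathcal L_{f_\omega}]$. Under $\Pi_t$ it has mean $1-o(1)$, and it differs from the density of $Y$ by $o(1)$ in $L^1$. Since $f_\omega-1=\sum_j\psi_{w_j}$, formula (6) gives

$$E_{\Pi_t}\mathcal L^2=E\Big[1_{\mathcal G}(\omega)1_{\mathcal G}(\omega')\prod_je^{u(w_j,\omega')}\Big]\le E\big[1_{\mathcal G}(\omega')\Psi(\omega')^J\big]\le1+o(1).$$

Thus $E_{\Pi_t}(\mathcal L-1)^2=o(1)$, which completes the proof.

**Corollary 9:** For $n\ge32$, $k_0\le k\le2^n$, $K\ge k$ and $0<\epsilon\le1/8$,

$$test(k,K,\epsilon)\ge c\,W\Lambda/\epsilon .$$

In particular, if $K\le2^{k/40}$ or $\ln(k/\epsilon)\le2^{k/40}$, then $test(k,K,\epsilon)=\Theta(\frac W\epsilon\log\frac N\epsilon)$.

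*Proof:* For $1/\epsilon\ge420k^5$, argue as in Corollary 6. Otherwise $\Lambda\le C\ln k$, and we apply Lemma 4 to the pair in Theorem 8. The upper bound is (2).

## CONCLUSION

For $n\ge32$ real inputs, large $k$ and $\epsilon\le1/8$, the sample bound of Baum and Haussler is optimal up to a constant factor among algorithms that output one hidden layer of threshold units of any prescribed width. The only exception is when the width is exponential in $k$ and $1/\epsilon$ is doubly exponential in $k$. Outside that range, a second hidden layer removes the factor $\log(1/\epsilon)$ and extra width does not. For $k\le2^n$, the same bound is optimal in that range for deciding whether the net is large enough.

Several questions remain. The width at which the factor $\log(1/\epsilon)$ can be removed lies between $2^{\Omega(k)}$ and $2^{O(k\log k)}$, and we have not located it more precisely. We do not know whether Theorem 8 needs the assumption $k\le2^n$. The distributions in Theorem 5 use a range of scales that grows with $K$, so our argument does not cover inputs on the hypercube or of fixed precision. It also leaves open whether a wide layer of sigmoid units can do better than a wide layer of threshold units.
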